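# Significance tests for smooth effects with rough nuisance functions: minimax rates and a moment barrier for finite degree U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of $E(Y|X,Z)=E(Y|Z)$ when $(X,Z)\in[0,1]^q\times[0,1]^p$ has a density bounded above and below and $Y$ is conditionally sub-Gaussian. The effect of $X$ has Hölder smoothness $s\ge (p+q)/4$. The regression $E(Y|Z)$ and the density of $Z$ have smoothness $\beta>0$, and the joint density has smoothness $\gamma\ge 0$ in $z$. We obtain the minimax separation rate for all such indices, up to constants, or up to a logarithm if $\beta=p/4$. The rate has four regimes, one of which is governed by a spectral threshold. In that regime every U-statistic of fixed degree, whatever its sample size dependent kernel, needs a separation larger by a power of $n$ before its mean is large relative to its largest null root mean square. Under the same criterion we find the exact rate for degree four.

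**Keywords and phrases:** U-statistics, H-decomposition, nonparametric significance testing, minimax rates.

**JEL Classifications:** C12, C14.

**AMS-MS Classification.** 62G08, 62G10, 62C20.

## 1 Introduction

Deciding which regressors belong in a nonparametric regression is a long-standing problem in econometrics (Fan and Li (1996), Lavergne and Vuong (2000)). Given a random sample on $(X,Z,Y)$, with regressors under test $X\in\mathbb R^q$ and controls $Z\in\mathbb R^p$, the null hypothesis is $H_0:E(Y|X,Z)=E(Y|Z)$. Tests of $H_0$ are commonly built on U-statistics whose kernels depend on $n$. For example, Lavergne and Vuong use a statistic of degree four,

$$
\frac{(n-4)!}{n!}\sum_{i,j,k,l\ \text{distinct}}(Y_i-Y_k)(Y_j-Y_l)L_{nik}L_{njl}K_{nij},\tag{1}
$$

where $L_{nik}$ is a kernel weight in $Z$ and $K_{nij}$ is a kernel weight in $(X,Z)$.

Yao and Martins-Filho (2013) use the H-decomposition of Hoeffding (1961) to bound the magnitude of any such statistic by variances of conditional expectations of its kernel. They apply the bound to (1) and to a test based on a nonparametric $R^2$. Their result evaluates a given kernel. It leaves open what the best kernel can achieve, and whether anything is lost by keeping the degree finite.

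The benchmark for these questions is the minimax separation rate. Without nuisance functions, an effect of smoothness $s$ in $d=p+q$ variables can be detected at the *oracle rate* $n^{-2s/(4s+d)}$ (Ingster (1993), Guerre and Lavergne (2002)). With unrestricted nuisance functions, $H_0$ cannot be tested at all (Shah and Peters (2020)). Between these extremes, Lundborg et al. (2024) attain the oracle rate when the regressions and the conditional density of $X$ given $Z$ share a sufficiently large smoothness index. Canonne et al. (2018) and Neykov et al. (2021) obtain rates for testing conditional independence with a discrete or scalar $Z$, using U-statistics of degree four.

Rough nuisance functions are better understood in estimation. Robins et al. (2008, 2009) treat scalar functionals, and Aronow and Lopatto (2026) treat a constant conditional variance. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) treat the conditional effect of a binary treatment. When $X$ is continuous, the bias due to the nuisance functions is itself a function of $x$. This turns out to change the problem.

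In this paper we consider Hölder classes with separate indices for the effect, the regression on the controls and the design density. We assume $s\ge d/4$, a density bounded above and below, and a sub-Gaussian response. Theorem 1 gives the minimax rate, up to constants except at one value of one index. The optimal test exploits the fact that the bias lies close to a subspace of low dimension, which can be learned from pairs of observations with nearby controls. Learning becomes possible at a threshold analogous to the Kesten–Stigum threshold for block models (Mossel et al. (2015)).

Theorem 2 bounds what U-statistics of each fixed degree can do, when they are judged by their mean relative to their largest null root mean square. The bound is attained for degree four. Where the spectral threshold determines the rate, every fixed degree loses a power of $n$. The proof uses the H-decomposition in reverse: it limits how quickly a statistic of finite degree can improve with the sample size. To our knowledge, both the spectral regime and this barrier are new in nonparametric significance testing.

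Section 2 states the two theorems. Section 3 applies them to existing statistics and describes the new test, and section 4 concludes. Proofs are collected in the Appendix.

## 2 The minimax rate and the degree of U-statistics

Let $\{(X_i,Z_i,Y_i)\}_{i=1}^n$ be independent and identically distributed with law $P$. Let $W=(X,Z)\in[0,1]^q\times[0,1]^p$, where $p,q\ge1$. Denote the densities of $W$ and $Z$ by $f$ and $f_Z$, and put

$$
m(w)=E(Y|W=w),\qquad g(z)=E(Y|Z=z),\qquad \delta(x,z)=m(x,z)-\int m(x',z)\,dx'.
$$

We call $\delta$ the effect of $X$. The distance from $H_0$ is $\tau(P)=\left(E(m(W)-g(Z))^2\right)^{1/2}$, so that $\tau^2(P)/Var(Y)$ is the gain in nonparametric $R^2$ from including $X$.

For $a>0$, let $C^a(L)$ be the usual Hölder ball: derivatives up to order $\lceil a\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $a-\lceil a\rceil+1$ and constant $L$. Let $C^0(L)$ be the measurable functions bounded by $L$. Fix

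$$
s\ge d/4,\qquad \beta>0,\qquad \gamma\ge0,\qquad L\ge2,
$$

and let $\mathcal P$ be the class of laws that satisfy the following assumptions.

A1. $E(\exp(Y^2/L^2)|W)\le2$.

A2. $1/L\le f\le L$, $f(x,\cdot)\in C^\gamma(L)$ for every $x$, and $f_Z\in C^\beta(L)$.

A3. $g\in C^\beta(L)$ and $\delta\in C^s(L)$.

Heteroskedasticity is allowed, and $f$ need not be smooth in $x$. Let $\mathcal P_0=\{P\in\mathcal P:\tau(P)=0\}$ and $\mathcal P_1(\rho)=\{P\in\mathcal P:\tau(P)\ge\rho\}$. The minimax risk is

$$
R_n(\rho)=\inf_t\Big\{\sup_{P\in\mathcal P_0}E_P\,t+\sup_{P\in\mathcal P_1(\rho)}E_P(1-t)\Big\},
$$

where the infimum is over all possibly randomized tests. Write $\alpha=\beta+\gamma$ and define

$$
\nu_1=2+\frac p{2s},\qquad \nu_2=\frac ds+\frac{4\gamma}{\alpha},\qquad \nu_3=2+\frac d{2s},\qquad \nu_*=\operatorname{median}\{\nu_1,\nu_2,\nu_3\},
$$

$$
r_n(\nu)=\max\left\{n^{-1/\nu_3},\ n^{-2/(\nu+p/\alpha)}\right\}.
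$$

The first term in $r_n(\nu)$ is the oracle rate. Note that $\nu_1<\nu_3$ and, since $s\ge d/4$, that $p/s<d/s\le\nu_3$.

**Theorem 1.** *Let $\mathcal P$ be defined by A1–A3 with $s\ge d/4$, and let $\epsilon>0$. There are constants $0<c<C$ such that, for all large $n$,*

*(a) $R_n(Cr_n(\nu_*))\le\epsilon$ if $\beta\ne p/4$, and $R_n(Cr_n(\nu_*)\log n)\le\epsilon$ if $\beta=p/4$;*

*(b) $R_n(cr_n(\nu_*))\ge1-\epsilon$.*

The three exponents have a heuristic interpretation. To detect an effect of size $\rho$, we must resolve $w$ at scale $H=\rho^{1/s}$. To reduce the bias to $\rho$, we must compare observations whose controls are within $h=\rho^{1/\alpha}$ of each other, and there are about $N=n^2h^p$ such pairs.

- Correcting the bias in all $H^{-d}$ directions requires $N\ge\rho^{-\nu_3}$.
- Correcting it in a bounded number of directions for each of the $H^{-p}$ blocks of values of $z$ requires only $N\ge\rho^{-\nu_1}$.
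- Learning those directions requires $N\ge\rho^{-\nu_2}$.

The statistician needs either the first condition or both of the others, which gives the median.

Now let $u_n=\binom nk^{-1}\sum_{i_1<\dots<i_k}\phi_n(O_{i_1},\dots,O_{i_k})$, where $O_i=(W_i,Y_i)$. The kernel $\phi_n$ is nonrandom, symmetric and square integrable under each $P\in\mathcal P$, and is otherwise arbitrary. We call $u_n$ *normalized* if $\sup_{P\in\mathcal P_0}E_Pu_n^2\le1$. For $k\ge4$ put

$$
\nu_{(k)}=\operatorname{median}\Big\{\nu_1,\ \nu_2+\frac4k(\nu_3-\nu_2),\ \nu_3\Big\}.
$$

Then $\nu_{(4)}=\nu_3$, and $\nu_{(k)}\to\nu_*$ as $k\to\infty$.

**Theorem 2.** *Let $\mathcal P$ be defined by A1–A3 with $s\ge d/4$.*

*(a) For every $k\ge4$ and $\epsilon>0$ there is $c>0$ such that, for all large $n$, every normalized U-statistic of degree $k$ satisfies*

$$
\inf_{P\in\mathcal P_1(cr_n(\nu_{(k)}))}E_Pu_n\ \le\ \sup_{P\in\mathcal P_0}E_Pu_n+\epsilon .
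$$

*(b) There are a normalized U-statistic of degree four and a constant $C$ such that, for all large $n$ and all $P\in\mathcal P_1(Cr_n(\nu_3))$,*

$$
E_Pu_n\ge\frac{\tau^2(P)}{Cr_n^2(\nu_3)},\qquad Var_P(u_n)\le CE_Pu_n .
$$

Suppose that

$$
\nu_1\le\nu_2<\nu_3\qquad\text{and}\qquad\beta<p/4.\tag{2}
$$

Since $\nu_2+p/\alpha-2\nu_3=(p-4\beta)/\alpha$, the minimax rate is then $n^{-2/(\nu_2+p/\alpha)}$. Since $\nu_{(k)}>\nu_2$, the rate $r_n(\nu_{(k)})$ is larger by a power of $n$ for every $k$. We call (2) the spectral regime. In it, no choice of finite degree and kernel yields an optimal test by the usual route of bounding the null mean square and showing that the mean diverges under the alternative.

Theorem 2(a) is a statement about moments. It does not cover kernels estimated from the data, or a studentization that varies in order of magnitude over $\mathcal P_0$. Some restriction of this kind is necessary, because a single sum can encode a fine histogram of the entire sample in its digits. The criterion is related to the low degree method of Hopkins and Steurer (2017), and in particular to the samplewise degree of Brennan et al. (2021). Here it is applied directly to the composite null.

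## 3 Applications: existing statistics and a new test

### 3.1 Previous literature

Theorem 2 applies with $k=4$ to (1) and to the statistic of Lavergne et al. (2015) that omits diagonal terms. This is so for all nonrandom bandwidths and smoothing kernels, once the statistic is normalized. In the sense of Theorem 2, the best rate for degree four is $r_n(\nu_3)$. It equals the oracle rate exactly when

$$
\beta+\gamma\ge\frac{2sp}{4s+d}.\tag{3}
$$

This includes the case $\beta=\gamma=s$, which corresponds to the common smoothness setting of Lundborg et al. (2024).

General tests can do better. By Theorem 1, if $\beta\neq p/4$ the oracle rate is attainable if and only if either (3) holds, or

$$
\beta>\frac p4\qquad\text{and}\qquad \beta+\gamma\ge\frac{2sp}{4s+p+2q}.
$$

As a second illustration, let $\gamma=0$. As in Lavergne and Vuong (2000), smoothness is then imposed on $g$ and $f_Z$, but no Hölder condition is placed on $f$. For $\beta\ne p/4$, the minimax rate is the larger of the oracle rate and

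$$
n^{-2/(d/s+p/\beta)}\quad\text{if } d\le4s\le p+2q,\qquad\qquad n^{-2/(2+p/(2s)+p/\beta)}\quad\text{if }4s\ge p+2q .
$$

The second expression does not depend on the number of regressors under test. Condition (2) becomes $p+q<4s\le p+2q$ and $\beta<p/4$.

For instance, take five controls, two regressors under test, Lipschitz $g$ and $f_Z$, and $s=2$. The oracle rate is $n^{-4/15}$ and the minimax rate is $n^{-4/17}$. A normalized U-statistic of degree $k\geq4$ requires a separation of order at least $n^{-4k/(17k+2)}$.

### 3.2 A new test for the significance of regressors

Let $\rho=r_n(\nu)$, where $\nu=\nu_*$ for Theorem 1 and $\nu=\nu_3$ for Theorem 2(b). We assume $\alpha\le s$; the Appendix shows that this entails no loss. Define

$$
J=\Big\lceil\frac{\log_2(1/\rho)}s\Big\rceil,\quad j_1=\Big\lceil\frac{\log_2(1/\rho)}\alpha\Big\rceil,\quad j_0=\min\Big\{j_1,\Big\lceil\frac{\log_2n}p\Big\rceil\Big\},\quad H=2^{-J},\quad N_j=n^22^{-jp}.
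$$

Let $\mathcal V\subset L^2([0,1]^d)$ consist of the functions that, on each dyadic cube of side $H$, are polynomials of degree at most $\lceil s\rceil$ in each variable. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

Similarly, let $K_j$ be the orthogonal projection in $L^2([0,1]^p)$ onto piecewise polynomials on dyadic cubes of side $2^{-j}$, with degree at most $2\lceil s\rceil$ in each variable. Put $D_j=K_{j+1}-K_j$. The integral kernels of $K_j$ and $D_j$ are bounded by $C2^{jp}$, and they vanish unless both arguments lie in the same cube of side $2^{-j}$.

We test whether

$$
\Delta=f_Zf(m-g)=f_Z\cdot(mf)-(gf_Z)\cdot f
$$

is zero. Each term on the right is a product $F_UF_V$, where

$$
F_U(z)=E(U|Z=z)f_Z(z),\qquad F_V(w)=E(V|W=w)f(w),
$$

and $(U,V)$ is $(1,Y)$ or $(Y,1)$. Put $(a,b)=(\max\{\beta,\gamma\},\min\{\beta,\gamma\})$ in the first case and $(a,b)=(\beta,\gamma)$ in the second. For $\varphi\in\mathcal V$ let $G\varphi(z)=\int\varphi(x,z)F_V(x,z)dx$, so that $\Pi(F_UF_V)=G^*F_U$.

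Split the sample into five parts of size $n_1=\lfloor n/5\rfloor$, and let $I_1,I_2$ index the first two. For $K=K_{j_0}$ or $K=D_j$, define $\hat\theta_K\in\mathcal V$ by

$$
\langle\hat\theta_K,\varphi\rangle=\frac1{n_1^2}\sum_{i\in I_1}\sum_{l\in I_2}U_iK(Z_i,Z_l)V_l\,\varphi(W_l).
$$

This is an unbiased estimator of $G^*KF_U$. The use of resolutions with more cells than observations follows Robins et al. (2008). The new step is to keep each fine scale correction only in a few learned directions:

$$
\hat\theta=\hat\theta_{K_{j_0}}+\sum_{j_0\le j<j_1}Q_j\hat\theta_{D_j}.
$$

If $\nu=\nu_3$ we take $Q_j=I$. Otherwise $Q_j$ is given by the following lemma.

**Lemma 1.** *Suppose A1–A3 hold, $s\geq d/4$, $\alpha\le s$ and $j_0\le j<j_1$. From the fifth part of the sample one can construct an orthogonal projection $Q_j$ on $\mathcal V$, of rank at most $H^{-p}2^{(j_1-j)p}$, such that*

$$
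\|D_jG(I-Q_j)\|_{op}\le C\left(2^{-jb}2^{-(j_1-j)p/2}+(N_jH^d)^{-1/4}\right)
$$

*with probability at least $1-2H^{-p}e^{-H^{-q}}-e^{-n_1/C}$.*

Let $\hat\Delta$ be $\hat\theta$ for $(U,V)=(1,Y)$ minus $\hat\theta$ for $(U,V)=(Y,1)$. Compute $\hat\Delta'$ in the same way from the third and fourth parts, with the same projections. The test rejects when

$$
T_n=\langle\hat\Delta,\hat\Delta'\rangle
$$

exceeds a large multiple of $\rho^2$, or of $\rho^2\log^2n$ if $\beta=p/4$.

## 4 Summary and conclusion

Under A1–A3 with $s\ge d/4$, we have determined the minimax rate for testing the significance of continuous regressors, up to a logarithm when $\beta=p/4$ and up to constants otherwise. In the spectral regime (2), this rate is attained by learning the directions of the bias. It is not attained, in the moment sense of Theorem 2, by a U-statistic of any fixed degree.

We have not treated $s<d/4$, and we do not know whether the bound in Theorem 2(a) is attained for $k>4$ when it exceeds the minimax rate and is smaller than $r_n(\nu_3)$. The test uses the smoothness indices and $L$, and we make no claim about its computational cost.

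## Appendix

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The constant $C$ may change from line to line and does not depend on $n$ or $P$. A *block* is a cube $B\subset[0,1]^p$ in the partition into cubes of side $H$.

### The proof of Theorem 1(a)

*Step 1: reductions.* If $\alpha>s$, lower $\beta$ and $\gamma$ so that their sum is $s$, keeping $\beta>0$. After increasing $L$, this enlarges $\mathcal P$. Because $p/s\le\nu_3$, both before and after the change $r_n(\nu)$ is the oracle rate for all $\nu\le\nu_3$. We then use the test with $\nu=\nu_3$. Hence we may assume $\alpha\le s$.

By the definition of $\rho$,

$$
n\ge\rho^{-\nu_3},\qquad N_{j_1}\ge\rho^{-\nu}/C.\tag{4}
$$

The first inequality gives $n\ge\rho^{-p/s}$, so $J\le j_0\le j_1$. Also $2^{j_0p}\le2^pn$. If $j_0<j_1$, then $\rho^{-p/\alpha}>2^{j_0p}\ge n\ge\rho^{-\nu_3}$, and therefore $\alpha<p/2$.

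*Step 2: approximation.* In both cases for $(U,V)$ we have

$$
F_U\in C^a(C),\qquad F_V(x,\cdot)\in C^b(C),\qquad a+b=\alpha,\qquad a\ge\beta.
$$

For $(Y,1)$ this is immediate. For $(1,Y)$, use $f_Z=\int f\,dx\in C^\gamma(L)$ and the identity $m=g+\delta-f_Z^{-1}\int\delta f\,dx$. Taylor's theorem gives

$$
\|(I-K_j)F_U\|_\infty+\|D_jF_U\|_\infty\le C2^{-ja}.\tag{5}
$$

Let $\mathcal V_B$ be the elements of $\mathcal V$ that vanish for $z\notin B$. We claim that, for $j\ge J$,

$$
\big\|(I-K_j)G|_{\mathcal V_B}\big\|_{HS}\le C2^{-jb}.\tag{6}
$$

Let $\tilde F(x,\cdot)$ be the piecewise Taylor polynomial of $F_V(x,\cdot)$ on the cubes of side $2^{-j}$, with $\tilde F=0$ if $b=0$. Then $|F_V-\tilde F|\le C2^{-jb}$, and $\int\varphi\tilde F\,dx$ lies in the range of $K_j$ for each $\varphi\in\mathcal V_B$.

Take an orthonormal basis of $\mathcal V_B$ of the form $e_i(x)e'_l(z)$. The number of indices $l$ is bounded. By Bessel's inequality, $\sum_i\big(\int e_i(F_V-\tilde F)dx\big)^2\le C2^{-2jb}$ for every $z$. Multiplying by $e_l'(z)^2$, integrating and summing over $l$ proves (6).

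The operators $G$ and $K_j$ act separately on each block, so (6) gives $\|(I-K_j)G\|_{op}\le C2^{-jb}$. Since $I-K_{j_1}$ is a projection,

$$
\|G^*(I-K_{j_1})F_U\|\le C2^{-j_1\alpha}\le C\rho.\tag{7}
$$

*Step 3: bias.* We condition on the projections. If $\nu=\nu_3$, the left side of (7) is the entire bias of $\hat\theta$.

Otherwise $\nu=\max\{\nu_1,\nu_2\}$. There are $O(\log n)$ levels, so with probability tending to one the bound in Lemma 1 holds for all of them and for both choices of $(U,V)$. On that event, (5) gives

$$
\sum_j\|(I-Q_j)G^*D_jF_U\|\le C\sum_j2^{-j\alpha}2^{-(j_1-j)p/2}+C(n^2H^d)^{-1/4}\sum_j2^{j(p/4-\beta)},
$$

where the sums are over $j_0\le j<j_1$. The first term on the right is at most $C\rho$, because $\alpha<p/2$ whenever the sum is nonempty. For the second term, (4) gives $(n^2H^d)^{-1/4}\le C\rho$. Thus it is at most $C\rho$ if $\beta>p/4$, and at most $C\rho\log n$ if $\beta=p/4$. If $\beta<p/4$, it is at most

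$$
C2^{-j_1\beta}(N_{j_1}H^d)^{-1/4}\le C\rho^{\beta/\alpha+(\nu_2-d/s)/4}=C\rho .
$$

Consequently $\mu=E\hat\Delta$ satisfies $\|\mu-\Pi\Delta\|\le C\rho$, with an extra factor $\log n$ if $\beta=p/4$ and $\nu<\nu_3$.

*Step 4: variance.* For $K=K_j$ or $K=D_j$, the two-sample H-decomposition bounds $Var\langle\hat\theta_K,\varphi\rangle$ by

$$
\frac{E\big(U^2(KG\varphi)^2(Z)\big)}{n_1}+\frac{E\big(V^2\varphi^2(W)(KF_U)^2(Z)\big)}{n_1}+\frac{E\big(U_1^2V_2^2K^2(Z_1,Z_2)\varphi^2(W_2)\big)}{n_1^2}.
$$

This is at most $C\|\varphi\|^2(n^{-1}+N_j^{-1})$. Hence the covariance operator of $\hat\theta_{K_{j_0}}$ has norm at most $C/n$, and that of $\hat\theta_{D_j}$ has norm at most $C/N_j$ for $j_0\le j<j_1$.

For a random vector $\xi\in\mathcal V$ put $S(\xi)=\|Cov(\xi)\|_{HS}^{1/2}$. This is the Schatten 4-norm of the map $\varphi\mapsto\langle\xi-E\xi,\varphi\rangle$ into the square integrable random variables, so $S$ satisfies the triangle inequality. Since $\dim\mathcal V\le CH^{-d}$,

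$$
S(\hat\theta_{K_{j_0}})\le CH^{-d/4}n^{-1/2}\le C\rho,\qquad S(Q_j\hat\theta_{D_j})\le C(\operatorname{rank}Q_j)^{1/4}N_j^{-1/2}.
$$

If $\nu=\nu_3$, the second bound sums over $j$ to at most $CH^{-d/4}N_{j_1}^{-1/2}\le C\rho$. Otherwise $\nu\ge\nu_1$, and it sums to at most

$$
CH^{-p/4}N_{j_1}^{-1/2}\sum_j2^{-(j_1-j)p/4}\le C\rho .
$$

Thus $\Sigma=Cov(\hat\Delta)$ has $\|\Sigma\|_{HS}\le C\rho^2$. As $\hat\Delta$ and $\hat\Delta'$ are independent with the same law,

$$
ET_n=\|\mu\|^2,\qquad Var(T_n)=2\langle\Sigma\mu,\mu\rangle+\|\Sigma\|_{HS}^2\le C\rho^2\|\mu\|^2+C\rho^4.\tag{8}
$$

*Step 5: separation.* Write $\tau=\tau(P)$. We have $\int\Delta\,dx=0$, and $\delta$ is $m-g$ minus its Lebesgue average over $x$. Therefore

$$
\langle\Delta,\delta\rangle=\int f_Zf(m-g)^2\ge\tau^2/L,\qquad\|\delta\|+\|\Delta\|\le C\tau .
$$

Since $\|\delta-\Pi\delta\|\le CH^s\le C\rho$,

$$
\|\Pi\Delta\|\,\|\delta\|\ge\langle\Delta,\Pi\delta\rangle\ge\tau^2/L-C\tau\rho .
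$$

It follows that

$$
\|\mu\|\ge\tau/C-C\rho\quad\text{on }\mathcal P,\qquad\qquad\|\mu\|\le C\rho\quad\text{on }\mathcal P_0.\tag{9}
$$

Reject when $T_n>t\rho^2$, where $t\geq1$. By (8) and (9), the conditional size is at most $C/t^2$. If $\tau/\rho$ is large enough that $\|\mu\|^2\ge2t\rho^2$, Chebyshev's inequality bounds the conditional type II error by $C/t$. Taking $t$ large proves the result. If $\beta=p/4$, replace $\rho$ by $\rho\log n$ in (9) and in the threshold. $\square$

### The proof of Theorem 1(b)

Both lower bounds rest on the next lemma, which is proved at the end. Let $P_*\in\mathcal P_0$ be the uniform law on $[0,1]^d\times\{-1,1\}$. For priors $\pi_0,\pi_1$, write $\mathbb P_i=\int P^{\otimes n}d\pi_i(P)$ and let $\mathbb E_i$ be the corresponding expectation.

**Lemma 2.** *Let $s\ge d/4$ and consider one of the following cases.*

*(i) $\rho=n^{-1/\nu_3}$ and $\varpi=1$.*

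*(ii) $\alpha<p/\nu_3$, $\nu=\nu_1$, $\rho=n^{-2/(\nu+p/\alpha)}$ and $\varpi=1$.*

*(iii) $\alpha<p/\nu_3$, $\nu=\min\{\nu_2,\nu_3\}$, $\rho=n^{-2/(\nu+p/\alpha)}$ and $\varpi=\rho^{2(\nu_3-\nu)}$.*

*For every $a,\epsilon>0$ there is $c>0$ such that, for all large $n$, there are priors $\pi_0$ on $\mathcal P_0$ and $\pi_1$ on $\mathcal P_1(c\rho)$ and an event $\mathcal E$ with*

$$
\mathbb P_0(\mathcal E^c)=\mathbb P_1(\mathcal E^c)\le n^{-a},\qquad \mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}-1\Big)^21_{\mathcal E}\Big]\le\epsilon\varpi .
$$

*Every law in the support of either prior satisfies $dP/dP_*\le4$.*

If $r_n(\nu_*)$ is the oracle rate, apply case (i). Otherwise $\nu_*+p/\alpha>2\nu_3$, which implies $\alpha<p/\nu_3$. Since $\nu_*$ equals $\nu_1$ or $\min\{\nu_2,\nu_3\}$, case (ii) or (iii) applies.

In each case $\varpi\le1$, so the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $n^{-a}+\epsilon^{1/2}$. The sum of the two errors of any test is at least one minus this distance, and $\epsilon$ is arbitrary. $\square$

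### The proof of Theorem 2

(a) The H-decomposition gives

$$
Var_P(u_n)=\sum_{j=1}^k\binom kj^2\binom nj^{-1}v_j,
$$

where $v_j\ge0$ is the variance of the $j$th Hoeffding projection of the kernel (see the proof of Theorem 1 in Yao and Martins-Filho (2013)). For $k\le n'\le n$, let $u'$ be the U-statistic with the same kernel $\phi_n$ computed from $n'$ observations. It has the same mean as $u_n$. Since $\binom nj/\binom{n'}j$ is nondecreasing in $j$,

$$
E_Pu'^2\le\binom nk\binom{n'}k^{-1}E_Pu_n^2.\tag{10}
$$

Taking $n'=k$ and $P=P_*$ gives $E_{P_*}\phi_n^2\le n^k$. Hence $E_Pu'^2\le E_P\phi_n^2\le(4n)^k$ whenever $dP/dP_*\le4$.

We apply Lemma 2 at a sample size $n'$ chosen as follows. Put $\rho=r_n(\nu_{(k)})$.

If $\rho=r_n(\nu_*)$, take $n'=n$ and the case used in the proof of Theorem 1(b).

Otherwise $\nu_2<\nu_3$, $\nu_{(k)}=\nu_2+4(\nu_3-\nu_2)/k$, and $\rho$ exceeds the oracle rate. In particular $\alpha<p/\nu_3$ and $n=\rho^{-(\nu_{(k)}+p/\alpha)/2}$. Take $n'=\lfloor\rho^{-(\nu_2+p/\alpha)/2}\rfloor$ and case (iii). The separation in that case lies between $\rho$ and $C\rho$. Moreover,

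$$
(n/n')^k\le C\rho^{-k(\nu_{(k)}-\nu_2)/2}=C\rho^{-2(\nu_3-\nu_2)}\le C/\varpi .
$$

In both situations, (10) and the normalization give $\mathbb E_0u'^2\le C/\varpi$. Applying the Cauchy–Schwarz inequality on $\mathcal E$ and on $\mathcal E^c$,

$$
|\mathbb E_1u'-\mathbb E_0u'|\le(C\epsilon)^{1/2}+2\left((4n)^kn'^{-a}\right)^{1/2}.
$$

Since $n'$ grows as a power of $n$, the last term tends to zero for large enough $a$. Now $\mathbb E_iu'=\int E_Pu_n\,d\pi_i(P)$, the constant $C$ does not depend on $\epsilon$, and $\epsilon$ is arbitrary. This proves (a).

(b) With $\nu=\nu_3$ all projections are the identity, and $T_n$ is an average of a fixed function of four distinct observations. Averaging $T_n$ over all permutations of the sample gives a U-statistic of degree four with the same mean and no larger variance. Divide it by a sufficiently large multiple of $\rho^2$. The assertions then follow from (8) and (9). $\square$

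### The proof of Lemma 1

Draw a Poisson number with mean $n_2=n_1/2$, and use that many observations from the fifth part. The number exceeds $n_1$ with probability at most $e^{-n_1/C}$, and in that event we put $Q_j=0$. We may therefore analyze a Poisson sample. Fix a block $B$, and write $\zeta=(N_jH^d)^{-1/2}$ and $R=2^{(j_1-j)p}$.

*Step 1: a quadratic form built from pairs.* Let $c\subset B$ be a dyadic cube of side $2^{-j}$. If exactly two observations $i,l$ have controls in $c$, put

$$
\hat\Gamma_c(\varphi)=2n_2^{-2}V_iV_l\,\varphi(W_i)\varphi(W_l)D_j(Z_i,Z_l),\qquad\varphi\in\mathcal V_B .
$$

Otherwise put $\hat\Gamma_c=0$. These forms are independent, and

$$
E\hat\Gamma_c(\varphi)=e^{-n_2P(Z\in c)}\int_c(D_jG\varphi)^2dz .
$$

Let $\hat\Gamma=\sum_c\hat\Gamma_c$ and $\Gamma=E\hat\Gamma$. Because $2^{jp}\ge n$, we have $n_2P(Z\in c)\le L$, and so

$$
e^{-L}\|D_jG\varphi\|^2\le\Gamma(\varphi)\le\|D_jG\varphi\|^2.\tag{11}
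$$

All norms are equivalent on polynomials of bounded degree. Hence $\sup_z\int|\varphi|dx\le CH^{-p}\|\varphi\|_1$, which gives $\|G\varphi\|^2\le CH^{-p}\|\varphi\|_1^2$. Together with (6), this shows that $\Gamma$ belongs to the compact convex set $\mathcal S$ of nonnegative quadratic forms $\Gamma'$ on $\mathcal V_B$ satisfying

$$
\operatorname{tr}\Gamma'\le C_02^{-2jb},\qquad\Gamma'(\varphi)\le C_0H^{-p}\|\varphi\|_1^2\quad\text{for all }\varphi .
$$

Here $C_0$ depends only on the class $\mathcal P$.

*Step 2: concentration on bounded directions.* Put $\Lambda^2=H^{-p}/\zeta$ and

$$
\mathcal L=\{\varphi\in\mathcal V_B:\|\varphi\|\le1,\ \|\varphi\|_\infty\le\Lambda\}.
$$

By A1, $E(|V|^t|W)\le C^t\sqrt{t!}$ for integers $t\ge2$. For $\varphi\in\mathcal L$, equivalence of norms gives $\int_{[0,1]^q\times c}\varphi^2\le C2^{-jp}H^{-p}$. There are $H^p2^{jp}$ cubes $c$, so

$$
\sum_cE|\hat\Gamma_c(\varphi)|^t\le H^p2^{jp}\,n^2\Big(\frac C{N_j}\Big)^tt!\,\Lambda^{2t-4}(2^{-jp}H^{-p})^2=t!\,\frac{C^2}{N_jH^p}\Big(\frac{C\Lambda^2}{N_j}\Big)^{t-2}.
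$$

We use Bernstein's inequality in the following form (Boucheron et al. (2013), Theorem 2.10). If independent variables satisfy $\sum E|\xi_i|^t\le t!\,v\lambda^{t-2}/2$ for all integers $t\ge2$, then $|\sum(\xi_i-E\xi_i)|\le\sqrt{2vx}+\lambda x$ with probability at least $1-2e^{-x}$. For $x=C_1H^{-q}$, both terms of this bound are at most a constant times $\zeta$.

The set $\mathcal L$ is the unit ball of a norm on a space of dimension at most $CH^{-q}$. It has a $1/8$-net in that norm with at most $17^{\dim\mathcal V_B}$ elements. By polarization, the supremum over $\mathcal L$ of the absolute value of a quadratic form is at most twice its maximum over the net. For $C_1$ large, a union bound gives

$$
\sup_{\mathcal L}|\hat\Gamma-\Gamma|\le C\zeta
$$

with probability at least $1-2e^{-H^{-q}}$.

Let $\tilde\Gamma$ minimize $\sup_{\mathcal L}|\Gamma'-\hat\Gamma|$ over $\Gamma'\in\mathcal S$, with ties broken by the smallest Hilbert–Schmidt norm. On the event above, $\sup_{\mathcal L}|\tilde\Gamma-\Gamma|\le C\zeta$.

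*Step 3: all directions.* We separate light and heavy parts, in the spirit of Friedman et al. (1989). Let $\|\varphi\|\le1$. Let $\varphi''$ be the restriction of $\varphi$ to those cubes of side $H$ in $[0,1]^d$ on which $\sup|\varphi|>\Lambda$, and put $\varphi'=\varphi-\varphi''\in\mathcal L$. On each such cube,

$$
\int|\varphi|\le H^d\sup|\varphi|^2/\Lambda\le C\int\varphi^2/\Lambda .
$$

Thus $\|\varphi''\|_1\le C/\Lambda$, and every form in $\mathcal S$ is at most $C\zeta$ at $\varphi''$. The square root of a nonnegative form is a seminorm, so

$$
\Gamma(\varphi)^{1/2}\le\Gamma(\varphi')^{1/2}+C\zeta^{1/2}\le\tilde\Gamma(\varphi')^{1/2}+C\zeta^{1/2}\le\tilde\Gamma(\varphi)^{1/2}+C\zeta^{1/2}.
$$

On $\mathcal V_B$, let $Q_j$ project onto the leading $\min\{R,\dim\mathcal V_B\}$ eigenvectors of $\tilde\Gamma$. If $\varphi$ is orthogonal to them, the trace bound gives $\tilde\Gamma(\varphi)\le C_02^{-2jb}/R$. The lemma follows from (11) and a union bound over the $H^{-p}$ blocks. $\square$

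### The proof of Lemma 2

In all our priors $Z$ is uniform and $Y\in\{-1,1\}$, so that $dP/dP_*=f(1+ym)$. Let $H=1/\lfloor\rho^{-1/s}\rfloor$. Partition $[0,1]^q$ into $M$ equal cubes, where $M=1$ in case (ii) and $M=H^{-q}$ otherwise.

Fix a smooth nonzero function $\psi$ with compact support in $(0,1)^q$, bounded by one and odd about the center of the cube. For $\omega\in\{-1,1\}^M$, let $\Omega_\omega$ equal $\omega_l$ times a rescaled copy of $\psi$ on the $l$th cube. Let $b(z)$ equal, on each block, a rescaled copy of a fixed smooth nonzero function with values in $[0,1]$ and compact support in $(0,1)^p$. Below, $c_1>0$ is a small constant, and the constants $C$ do not depend on it.

Case (i) is the argument of Ingster (1993). Let $\pi_0$ be the point mass at $P_*$. Under $\pi_1$ take $f=1$ and $m=c_1\rho\,b\,\Omega_\omega$, with independent uniform $\omega$ in each block. These laws belong to $\mathcal P_1(c_1\rho/C)$. For two independent draws $m,m'$,

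$$
\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=E\Big(1+\int mm'\Big)^n\le\cosh\left(Cnc_1^2\rho^2H^d\right)^{H^{-d}}\le e^{Cc_1^4}.
$$

Take $\mathcal E$ to be the whole sample space. We now turn to cases (ii) and (iii).

*Step 1: the priors.* As in Robins et al. (2009) and Kennedy et al. (2024), we hide the effect behind correlated fine scale perturbations of two nuisance functions. Here the perturbation of the density also has a random direction $\omega$ in $x$.

Put $h=\rho^{1/\alpha}$, which is at most $H$ because $\alpha<p/\nu_3<s$. Put

$$
\epsilon_1=c_1h^\beta,\qquad\epsilon_2=c_1h^\gamma,\qquad\varrho=\epsilon_1\epsilon_2=c_1^2\rho .
$$

For $e\in h\mathbb Z^p$ let $\vartheta_e(z)=\vartheta((z-e)/h)$, where $\vartheta$ is smooth, has compact support in $(-1,1)^p$, and is chosen so that $\sum_e\vartheta_e^2=1$.

Independently for each block, draw a uniform $\omega$ and an independent uniform sign $\sigma$. Set $t=0$ under $\pi_0$ and $t=\sigma$ under $\pi_1$. Then draw independent pairs of signs $(\xi_e,\eta_e)$ with probabilities $(1+t\xi_e\eta_e)/4$. With $\xi=\sum_e\xi_e\vartheta_e$ and $\eta=\sum_e\eta_e\vartheta_e$, define on that block

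$$
f=1+\epsilon_2\,b\,\eta\,\Omega_\omega,\qquad m=\epsilon_1\,b\,\xi-t\varrho\,b^2\Omega_\omega .
$$

Then

$$
f_Z=1,\qquad \delta=-t\varrho b^2\Omega_\omega,\qquad g=\epsilon_1b\xi-t\varrho\epsilon_2b^3\eta\int\psi^2 .
$$

For small $c_1$, A1–A3 hold, and both $f$ and $1+ym$ lie in $[1/2,3/2]$. Under $\pi_0$ we have $\tau=0$. Under $\pi_1$ we have $\tau^2\ge\|\delta\|^2/2\ge\varrho^2/C$.

*Step 2: the event $\mathcal E$.* Join two observations if their controls are in the same block and within $2h$ in the maximum norm. Call the connected components *clusters*. Different clusters depend on disjoint sets of pairs $(\xi_e,\eta_e)$.

Let $N=n^2h^p=\rho^{-\nu}$ and $\bar N=\lceil e^24^pNH^p\rceil$. Let $\mathcal E$ be the event that every cluster has at most $K$ elements and every block has at most $\bar N$ clusters with two or more elements. This event depends only on the controls.

Counting spanning trees bounds the probability of a cluster larger than $K$ by $C_Kn(nh^p)^K$. Here $nh^p=\rho^{(p/\alpha-\nu)/2}$ is a negative power of $n$, since $p/\alpha>\nu_3\ge\nu$. The probability that a given block contains $\bar N$ disjoint joined pairs is at most

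$$
(4^pNH^p)^{\bar N}/\bar N!\le e^{-\bar N}.
$$

Since $\nu>p/s$, $\bar N$ grows as a power of $n$. Hence $\mathcal E^c$ has probability at most $n^{-a}$ for a suitable fixed $K$ and all large $n$.

The definitions of $\nu_1,\nu_2,\nu_3$, together with $\nu\ge d/s$ in case (iii), give

$$
\bar N\ge M,\qquad H^{-p}\varrho^4\bar N^2/M\le Cc_1^8\varpi,\qquad\text{and, in case (iii), }\ \bar N\epsilon_2^4\le Cc_1^4M.\tag{12}
$$

From now on we condition on controls in $\mathcal E$. Under both mixtures the blocks are then independent, and we fix one of them.

*Step 3: the likelihood of a cluster.* Given $(t,\omega)$, the clusters are independent. Relative to the uniform law, the density of $(x_i,y_i)_{i\in\mathcal C}$ for a cluster $\mathcal C$ is

$$
\ell_{\mathcal C}(t,\omega)=E_t\prod_{i\in\mathcal C}f(x_i,Z_i)\big(1+y_im(x_i,Z_i)\big),
$$

where $E_t$ averages over the pairs $(\xi_e,\eta_e)$. Since $E_t\,\xi(z)\eta(z)=t$, we have $E_tf=1$ and $E_t(fm)=0$. Thus $\ell_{\mathcal C}=1$ for a singleton, and singletons may be discarded.

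For the other clusters, expanding $\prod_e(1+t\xi_e\eta_e)$ gives

$$
\ell_{\mathcal C}(t,\omega)=\sum_St^{|S|}\,E_0\Big[\prod_{e\in S}\eta_e\prod_{i}f(x_i,Z_i)\Big]\,E_0\Big[\prod_{e\in S}\xi_e\prod_i\big(1+y_im(x_i,Z_i)\big)\Big].
$$

Here $S$ ranges over subsets of the at most $2^pK$ indices relevant to $\mathcal C$, and $m$ retains its explicit dependence on $t$.

In the expansion of the first bracket, a term has nonzero mean only if each $\eta_e$, $e\in S$, also appears in the product of the $f$'s. Each such appearance carries a factor $\epsilon_2$. The same holds for the second bracket with $\epsilon_1$, and each explicit occurrence of $t$ carries a factor $\varrho$. Therefore $\ell_{\mathcal C}$ is a polynomial in $t$ of bounded degree whose $j$th coefficient is at most $C\varrho^j$ in absolute value.

At $t=0$ it factors as $A_{\mathcal C}(x,\omega)\Psi_{\mathcal C}(y)$, where both factors are densities with values in $[1/C,C]$. Separating odd and even powers of $t$, we may write

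$$
\ell_{\mathcal C}(\sigma,\omega)=A_{\mathcal C}\Psi_{\mathcal C}\big(1+\sigma o_{\mathcal C}(\omega)+v_{\mathcal C}(\omega)\big),\qquad|o_{\mathcal C}|\le C\varrho,\quad|v_{\mathcal C}|\le C\varrho^2 .
$$

We need three further facts.

- Replacing $\xi$ by $-\xi$ shows that changing the sign of all $y_i$ is equivalent to changing the sign of $t$. So $o_{\mathcal C}$ is odd in $y$, while $v_{\mathcal C}$ and $\Psi_{\mathcal C}$ are even.
- Replacing $\eta$ by $-\eta$ shows that changing the sign of all $\Omega_\omega(x_i)$ is also equivalent to changing the sign of $t$. So $o_{\mathcal C}$ is odd in these values, while $A_{\mathcal C}$ is even.
- The law of $\eta$ does not depend on $t$, so the marginal density of $x$ is $A_{\mathcal C}$ for every $t$.

Let $E_y$ denote expectation under $\Psi_{\mathcal C}$. These facts give $E_yo_{\mathcal C}=E_yv_{\mathcal C}=0$ and $E_y[o_{\mathcal C}(\omega)v_{\mathcal C}(\omega')]=0$. Put

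$$
\kappa_{\mathcal C}=E_y[o_{\mathcal C}(\omega)o_{\mathcal C}(\omega')],\qquad\kappa=\sum_{\mathcal C}\kappa_{\mathcal C}.
$$

Then $|\kappa_{\mathcal C}|\le C\varrho^2$, and $\kappa_{\mathcal C}$ is odd in the values $\Omega_{\omega'}(x_i)$.

*Step 4: the divergence of a block.* Let $A_\omega=\prod_{\mathcal C}A_{\mathcal C}(x,\omega)$ and $\bar A=E_\omega A_\omega$. The null mixture has density $\bar A\prod_{\mathcal C}\Psi_{\mathcal C}$. Let $\langle\cdot\rangle$ denote the average over independent uniform $\omega,\omega'$ with weight $A_\omega A_{\omega'}/\bar A^2$.

Square the likelihood ratio and integrate over $y$. The $\chi^2$ divergence of the block then satisfies

$$
1+\chi_B^2=\int\bar A\,\Big\langle E_{\sigma,\sigma'}\prod_{\mathcal C}\big(1+\sigma\sigma'\kappa_{\mathcal C}+O(\varrho^4)\big)\Big\rangle dx\le e^{C\varrho^4\bar N}\int\bar A\,\langle\cosh\kappa\rangle\,dx.\tag{13}
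$$

Put $\lambda=\sqrt M/(\varrho^2\bar N)$. By (12), $\lambda\ge1$ for small $c_1$, and $\lambda\varrho^2\le1$. We claim that

$$
\int\bar A\,\langle\cosh\lambda\kappa\rangle\,dx\le C.\tag{14}
$$

In case (ii), $M=1$ and $|\lambda\kappa|\le C$, so (14) holds.

In case (iii), the Cauchy–Schwarz and Jensen inequalities bound the square of the left side by $\int\bar A^2\langle\cosh2\lambda\kappa\rangle dx$. By the symmetry $\omega'\mapsto-\omega'$, this equals

$$
E_{\omega,\omega'}\prod_{\mathcal C}\int A_{\mathcal C}(x,\omega)A_{\mathcal C}(x,\omega')e^{2\lambda\kappa_{\mathcal C}}dx.\tag{15}
$$

Let $R=M^{-1}\sum_l\omega_l\omega_l'$. With $\eta'$ an independent copy of $\eta$,

$$
\int A_{\mathcal C}(x,\omega)A_{\mathcal C}(x,\omega')dx=E\prod_{i\in\mathcal C}\Big(1+\epsilon_2^2R\,b^2(Z_i)\eta(Z_i)\eta'(Z_i)\int\psi^2\Big)\le1+C\epsilon_2^4R^2,
$$

because the terms linear in $R$ have mean zero.

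Next, for uniform $x_i$, the pair $(\Omega_\omega(x_i),\Omega_{\omega'}(x_i))$ has the law of $(\psi_i,\varsigma_i\psi_i)$. Here $\psi_i$ is the value of $\psi$ at a uniform point and $\varsigma_i$ is an independent sign with mean $R$. The product $A_{\mathcal C}(x,\omega)A_{\mathcal C}(x,\omega')\kappa_{\mathcal C}$ is a function of these pairs that is bounded by $C\varrho^2$. It changes sign when all the $\varsigma_i$ do, so its mean would be zero if the signs were uniform. The joint law of the signs is within $K|R|$ of uniform in total variation. Hence the integral of this product is at most $C\varrho^2|R|$ in absolute value.

Since $e^{2\lambda\kappa_{\mathcal C}}\le1+2\lambda\kappa_{\mathcal C}+C\lambda^2\varrho^4$, each factor in (15) is at most

$$
1+C\left(\epsilon_2^4R^2+\lambda\varrho^2|R|+\lambda^2\varrho^4\right).
$$

There are at most $\bar N$ factors. By (12), (15) is therefore at most

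$$
E\exp\left(Cc_1^4MR^2+C\sqrt M|R|+C\right).
$$

This is bounded for small $c_1$, because $E\exp(MR^2/4)\le\sqrt2$ for an average $R$ of $M$ independent uniform signs. This proves (14). As in the second moment argument of Mossel et al. (2015), it is here that we need to be below the spectral threshold.

Finally, $\cosh\kappa-1\le\lambda^{-2}(\cosh\lambda\kappa-1)$ for $\lambda\ge1$. Together with (13), (14) and $\bar N\ge M$, this gives

$$
1+\chi_B^2\le\exp\left(C\varrho^4\bar N+C\lambda^{-2}\right)\le\exp\left(C\varrho^4\bar N^2/M\right).
$$

Multiply over the $H^{-p}$ blocks and use (12). For all controls in $\mathcal E$, the conditional $\chi^2$ divergence is at most $\exp(Cc_1^8\varpi)-1$, which is at most $\epsilon\varpi$ for small $c_1$. The controls have the same law under both mixtures, so integrating over $\mathcal E$ completes the proof. $\square$
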